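\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{{\bf E}}
\newcommand{\Pb}{{\bf P}}
\newcommand{\Var}{{\bf Var}\,}
\newcommand{\Lg}{{\rm L}}
\newcommand{\LL}{{\rm LL}}
\begin{document}
\title{Necessary and sufficient conditions for Strassen's law for residuals
of a simple regression against order statistics with Markov-modulated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regression model of Kovalevskii and Shatalin: the regressor consists of order statistics, one Markov-modulated noise sequence is attached to the ranks for all sample sizes, and all variances are finite. The empirical bridge of the residuals is known to converge weakly. We show that these assumptions imply no almost sure bound better than $o(\sqrt n)$, and we find necessary and sufficient conditions for the functional law of the iterated logarithm. They involve only the noise distributions and the right tail of the regressor.
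\end{abstract}

\section{Introduction and main results}

MacNeill (1978) and Bischoff (1998) found weak limits for partial sums of regression residuals under deterministic designs. Stute (1997) treated random designs. Kovalevskii and Shatalin (2014, 2016) combined ordered regressors with Markov-modulated noise and showed that finite variances suffice for a Gaussian limit. Kovalevskii (2019) and Chebunin and Kovalevskii (2021) proved weak convergence for regressions on concomitants.

For sums of i.i.d.\ variables, a finite variance gives both the weak invariance principle and the functional law of the iterated logarithm of Strassen (1964). We ask whether the theorem of Kovalevskii and Shatalin can be strengthened in the same way. In general it cannot, even if the noise is normal or bounded, and we determine exactly when it can.

The model is built from three mutually independent objects:

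1) independent variables $\varepsilon_i^v$, $i\geq1$, $1\leq v\leq M$, whose distribution depends only on $v$, with zero means and finite variances $\sigma_v^2$, not all zero;

2) i.i.d.\ variables $\xi_1,\xi_2,\dots$ with distribution function $F$ and $0<\Var\xi_1<\infty$;

3) an irreducible aperiodic Markov chain $V_1,V_2,\dots$ on $\{1,\dots,M\}$ with stationary probabilities $\pi_v$.

Let $\xi_{1:n}\leq\dots\leq\xi_{n:n}$ be the ordered values of $\xi_1,\dots,\xi_n$. The responses are
\[
Y_{ni}=a+b\,\xi_{i:n}+\varepsilon_i^{V_i},\qquad n\geq1,\quad i=1,\dots,n .
\]
As in the original definition, the error at rank $i$ is the same for every $n$. This is immaterial for weak convergence, but it is essential for our results.

Denote by $\widehat\Delta_k^0$ the sum of the first $k$ least squares residuals, so that $\widehat\Delta_n^0=0$. Let $\widehat{\sigma}^2$ be the mean of the squared residuals and $\sigma^2=\sum_v\pi_v\sigma_v^2$. The {\it random polygon} $Z_n$ has nodes $(k/n,\widehat\Delta_k^0/(\sigma\sqrt n))$, $0\leq k\leq n$, and the {\it empirical bridge} is $\widehat Z_n=\sigma Z_n/\widehat\sigma$. Both are a.s.\ well defined for large $n$. Kovalevskii and Shatalin proved that they converge weakly in $C[0,1]$, with the uniform norm $\|\cdot\|$, to the centered Gaussian process with covariance
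\[
\min\{t,s\}-ts-\frac{GL_F^0(t)GL_F^0(s)}{\Var\xi_1},\qquad
GL_F^0(t)=\int_0^t\big(F^{-1}(u)-\E\xi_1\big)\,du .
\]

Let $\mathcal K$ be the set of absolutely continuous $f$ with $f(0)=0$ and $\int_0^1(f')^2\leq1$. The unit ball of the reproducing kernel space of the limit process is
\[
\mathcal K_F=\Big\{f\in\mathcal K:\ f(1)=0,\ \int_0^1F^{-1}\,df=0\Big\}.
\]
Put $\Lg x=\ln\max\{x,e\}$, $\LL x=\Lg(\Lg x)$ and $B_n=\sqrt{2n\,\LL n}$. We say that {\it Strassen's law holds} if, a.s., the sequence $\widehat Z_n/\sqrt{2\LL n}$ is relatively compact in $C[0,1]$ and its set of limit points is $\mathcal K_F$.

We write $x^+=\max\{x,0\}$, $\xi_n^*=\max_{i\leq n}\xi_i^+$ and
\[
Q(t)=\inf\{x\geq0:\Pb(\xi_1>x)\leq t\},\qquad R(t)=\int_0^tQ^2(u)\,du,
\]
\[
Q_v(t)=\inf\{x\geq0:\Pb(|\varepsilon_1^v|>x)\leq t\}.
\]
Our main result needs no assumptions beyond 1)--3).

\begin{theorem}
Strassen's law holds if and only if the following three conditions are satisfied.

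{\rm(C1)} As $n\to\infty$,
\[
\int_{1/n}^{1/2}\sqrt{\frac{R(t)}{\ln(1/t)}}\,\frac{dt}{t}=o\big(\sqrt{\LL n}\big).
\]

{\rm(C2)} For every $v$,
\[
\sum_{J=0}^\infty\Pb\Big(\xi^*_{2^J}\max_{i\leq2^J}|\varepsilon_i^v|>B_{2^J}\Big)<\infty .
\]

{\rm(C3)} For every $v$ and every $\lambda>0$, as $n\to\infty$,
\[
\sum_{1\leq k\leq\sqrt n}\ln\E\cosh\Big(\frac{\lambda\ln n}{B_n}\,Q(k/n)\min\{|\varepsilon_1^v|,Q_v(1/n)\}\Big)=o(\ln n).
\]
If {\rm(C2)} fails, then $\limsup\|\widehat Z_n\|/\sqrt{\LL n}=\infty$ a.s.
\end{theorem}

Neither the transition probabilities nor the left tail of $F$ enter the criterion. The reason for the asymmetry is that, as $n$ grows, the smallest regressors stay with the same errors, while the largest ones move along the noise sequence. Condition (C1) controls the Gaussian fluctuations collected on the way. Condition (C2) controls the meeting of the largest regressor with one large error, and (C3) the meeting of several large regressors with a run of large errors.

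The criterion simplifies in the usual cases.

\begin{theorem}
{\rm(i)} Let $\E(\xi_1^+)^p<\infty$ for some $p>2$. Then Strassen's law is equivalent to {\rm(C2)}. It holds if $\E|\varepsilon_1^v|^q<\infty$ for all $v$, where $q>2$ and $1/p+1/q\leq1/2$.

{\rm(ii)} If $\Pb(\xi_1>x)\asymp x^{-p}$ and $\max_v\Pb(|\varepsilon_1^v|>x)\asymp x^{-q}$ as $x\to\infty$, with $p,q>2$, then the law holds if and only if $1/p+1/q<1/2$. If $F$ is normal, it holds if and only if $\E\big[(\varepsilon_1^v)^2\,\Lg|\varepsilon_1^v|/\LL|\varepsilon_1^v|\big]<\infty$ for all $v$.

{\rm(iii)} Let all $\varepsilon_1^v$ be subgaussian. Then the law is equivalent to {\rm(C1)} and {\rm(C2)}, and for bounded noise to {\rm(C1)} alone. It holds if $\E(\xi_1^+)^2\Lg\xi_1<\infty$. If $\Pb(\xi_1>x)\asymp x^{-2}(\ln x)^{-2}(\ln\ln x)^{-\gamma}$, it holds if and only if $\gamma>1$.

{\rm(iv)} None of {\rm(C1)}, {\rm(C2)}, {\rm(C3)} follows from the other two.
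\end{theorem}

The last theorem shows how large the bridge can be under 1)--3) alone.

\begin{theorem}
We always have $\|\widehat Z_n\|=o(\sqrt n)$ a.s. For every positive sequence $\delta_n\to0$ there is a model satisfying {\rm1)--3)}, with $M=1$, in which
\[
\limsup_{n\to\infty}\frac{\|\widehat Z_n\|}{\delta_n\sqrt n}=\infty\quad\mbox{a.s.}
\]
\end{theorem}

The closest earlier almost sure results concern sums with deterministic weights. Gaposhkin (1965) proved laws of the iterated logarithm for Ces\`aro and Abel means. Lai and Wei (1982), Stadtm\"uller (1984) and Li and Tomkins (1996) gave sufficient conditions on more general weights. Deheuvels and Lifshits (1994) characterized Strassen's law for the Wiener process in nonuniform norms. A trade-off between moments of the weights and of the summands also appears in the strong law of Cuzick (1995). We know of no earlier necessary and sufficient condition that covers arbitrary square integrable ordered weights and arbitrary noise with finite variance.

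Condition (C1) is a truncated form of the entropy integral of Dudley (1967), and the proof of its necessity adapts the argument of Fernique (1975) for stationary Gaussian processes. Condition (C3) is in the spirit of Erd\H{o}s and R\'enyi (1970).

\section{Proof of Theorem 1}

There are seven steps. Step 1 reduces the problem to two weighted sums, one for each tail of $F$. Step 2 symmetrizes the noise and disposes of the left tail. Steps 3 and 4 prove that (C2) and (C3) are necessary. Steps 5 and 6 prove sufficiency, and Step 7 proves that (C1) is necessary.

Throughout, $N=2^J$, $\overline F(x)=\Pb(\xi_1>x)$ and $\nu_n(x)=\#\{i\leq n:\xi_i>x\}$. For $x\geq0$, the inequality $Q(t)>x$ is equivalent to $t<\overline F(x)$. The truncation level $c$ is a positive integer. Positive constants $C,c_0,c_1,\dots$ may depend on the model, but not on $n$, $N$, $c$ or $\delta$.

Let $t_j=2^{-2^j}$ for $j\geq0$ and $t_{-1}=1$. The function $R$ is monotone, and the integral of $1/(t\sqrt{\ln(1/t)})$ over $[t_{j+1},t_j]$ is a constant multiple of $2^{j/2}$. So (C1) is equivalent to
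\begin{equation}\label{ent}
\sum_{j=0}^s2^{j/2}\sqrt{R(t_j)}=o(\sqrt s),\qquad s\to\infty .
\end{equation}

We often use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4). If $r_i$ are independent symmetric signs, $y_i$ are finitely many vectors of a normed space and $|\alpha_i|\leq1$, then
\begin{equation}\label{con}
\Pb\Big(\Big\|\sum\alpha_ir_iy_i\Big\|>t\Big)\leq2\,\Pb\Big(\Big\|\sum r_iy_i\Big\|>t\Big).
\end{equation}

{\bf Step 1.} Put $\varepsilon_i=\varepsilon_i^{V_i}$, and let $W_n$ be the polygon with nodes $(k/n,\sum_{i\leq k}\varepsilon_i/(\sigma B_n))$.

Strassen (1964) proved two facts. For a Wiener process $w$, the sequence $w(n\,\cdot)/B_n$ is a.s.\ relatively compact with limit set $\mathcal K$. Sums of $k$ centered i.i.d.\ variables with variance $\sigma_v^2$ can be represented as $\sigma_vw(k)+o(B_k)$ a.s.

The errors at the successive visits to the states $v$ form $M$ independent i.i.d.\ sequences, which gives independent Wiener processes $w_v$. State $v$ is visited $\pi_vk+o(k)$ times up to time $k$. Relative compactness implies equicontinuity, so
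\[
\sum_{i\leq k}\varepsilon_i=\sum_v\sigma_vw_v(\pi_vk)+o(B_k)\quad\mbox{a.s.}
\]
The sum on the right is $\sigma$ times a Wiener process. Hence $W_n$ is a.s.\ relatively compact with limit set $\mathcal K$.

Let $X_i^0=\xi_{i:n}-n^{-1}\sum_{l\leq n}\xi_l$, and let a bar denote averaging over $i\leq n$. Let $\ell_n$ be the polygon with nodes $(k/n,n^{-1}\sum_{i\leq k}X_i^0)$. The least squares formulae give
\begin{equation}\label{rep}
\frac{Z_n(t)}{\sqrt{2\LL n}}=W_n(t)-tW_n(1)-\frac{\beta_n\ell_n(t)}{\overline{(X^0)^2}},
\qquad \beta_n=\frac{1}{\sigma B_n}\sum_{i=1}^nX_i^0\varepsilon_i .
\end{equation}
Almost surely, $\overline{(X^0)^2}\to\Var\xi_1$ and $\|\ell_n-GL_F^0\|\to0$ (Goldie, 1977). Define
\[
T_n^\pm=\sum_{i=1}^n(\pm\xi_{i:n}-c)^+\varepsilon_i,\qquad
\Lambda_c^\pm=\limsup_{n\to\infty}|T_n^\pm|/B_n .
\]
Let $g=F^{-1}$ and $g_c=\max\{-c,\min\{g,c\}\}$. The empirical quantile function, truncated in the same way, is monotone, bounded by $c$, and tends to $g_c$ almost everywhere. Its integral against $d(W_n-f)$ is at most $3c\|W_n-f\|$ in absolute value. So, along any subsequence on which $W_n\to f$,
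\begin{equation}\label{beta}
\beta_n=\int_0^1(g_c-\E\xi_1)\,df+\frac{T_n^+-T_n^-}{\sigma B_n}+o(1).
\end{equation}

We have $\overline{\varepsilon^2}\to\sigma^2$ a.s. By the Cauchy--Schwarz inequality, $\limsup|T_n^+-T_n^-|/n\leq\sigma\|g-g_c\|_2$, which tends to $0$ as $c\to\infty$. Thus $\overline{X^0\varepsilon}\to0$ a.s. It follows that, a.s.,
\begin{equation}\label{var}
\widehat\sigma^2=\overline{\varepsilon^2}-(\overline\varepsilon)^2-
\frac{(\overline{X^0\varepsilon})^2}{\overline{(X^0)^2}}\to\sigma^2,
\qquad \|Z_n\|=o(\sqrt n).
\end{equation}
So we may work with $Z_n$ instead of $\widehat Z_n$.

Step 2 shows that $\Lambda_c^-$ is a.s.\ finite and tends to $0$ as $c\to\infty$. Given this, we claim that Strassen's law is equivalent to
\begin{equation}\label{neg}
\Lambda_c^+\to0\quad\mbox{a.s. as }c\to\infty .
\end{equation}
To see it, put
\[
\Pi f(t)=f(t)-tf(1)-\frac{GL_F^0(t)}{\Var\xi_1}\int_0^1(g-\E\xi_1)\,df .
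\]
This map projects $f'$ in $L^2$ onto the orthogonal complement of $1$ and $g$. So $\Pi\mathcal K=\mathcal K_F$. If (\ref{neg}) holds, then (\ref{rep}) and (\ref{beta}) give $Z_n/\sqrt{2\LL n}\to\Pi f$ whenever $W_n\to f$, and the law follows.

Conversely, assume the law. Every subsequence has a further one on which $W_n\to f\in\mathcal K$ and $Z_n/\sqrt{2\LL n}\to z\in\mathcal K_F$. By (\ref{rep}), $z-\Pi f$ is a multiple of $GL_F^0$. This multiple is zero, since $\int g\,d(z-\Pi f)=0$ and $\int g\,dGL_F^0=\Var\xi_1$. Hence $\beta_n\to\int(g-\E\xi_1)\,df$. Now (\ref{beta}) gives $\Lambda_c^+\leq\Lambda_c^-+\sigma\|g-g_c\|_2$, and (\ref{neg}) follows.

The same two formulae show that $\Lambda_c^+<\infty$ on the event $\|Z_n\|=O(\sqrt{\LL n})$.

{\bf Step 2.} Condition on $\xi$ and $V$, and let $u_{ni}=(\pm\xi_{i:n}-c)^+$, so that $\sum_iu_{ni}^2=O(n)$. For a sequence $y$ of independent centered variables with bounded variances, put $\Lambda(y)=\limsup|\sum_{i\leq n}u_{ni}y_i|/B_n$. It is a.s.\ constant by the zero-one law. If $y'$ is an independent copy of $y$, then
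\[
\Lambda(y)\leq\Lambda(y-y')\leq2\Lambda(y).
\]
For the first inequality, fix $y$ and a subsequence that attains $\Lambda(y)$. The sums $\sum u_{ni}y_i'/B_n$ tend to $0$ in probability, hence a.s.\ along a further subsequence.

Let $r_i$ be symmetric signs, independent of each other and of everything else. Then $r(y-y')$ is distributed as $y-y'$, and so $\Lambda(y)\leq2\Lambda(ry)$. Applying the first inequality conditionally on $r$, we also get $\Lambda(ry)\leq2\Lambda(y)$.

Put $e_i^v=r_i|\varepsilon_i^v|{\bf I}\{V_i=v\}$. Apply (\ref{con}) to the maximum over $m\leq n\leq m'$, and let $m'\to\infty$ and then $m\to\infty$. With the triangle inequality this gives
\[
\tfrac12\max_v\Lambda(e^v)\leq\Lambda(\varepsilon)\leq2\sum_v\Lambda(e^v).
\]
So the states can be treated separately. States with $\sigma_v=0$ contribute nothing and satisfy (C2) and (C3).

{\it For the rest of this section we fix $v$ with $\sigma_v>0$, write $\eta_i=|\varepsilon_i^v|$, $\eta_n^*=\max_{i\leq n}\eta_i$ and $e_i=e_i^v$, and replace $\varepsilon_i$ by $e_i$ in $T_n^\pm$ and $\Lambda_c^\pm$. Conditions {\rm(C2)} and {\rm(C3)} refer to this $v$.}

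Consider the left tail. Let $u_{ni}=(-\xi_{i:n}-c)^+$ for $i\leq n$ and $u_{ni}=0$ for $i>n$. For each $i$, these weights are nondecreasing in $n$. So $A_n=\sum_iu_{ni}^2\eta_i^2$ satisfies
\[
\sum_i(u_{n'i}-u_{ni})^2\eta_i^2\leq A_{n'}-A_n,\qquad 0\leq n<n' .
\]
Given everything except the signs, $T_n^-$ therefore has subgaussian increments in the pseudometric $|A_{n'}-A_n|^{1/2}$. The set $\{0,\dots,N\}$ has diameter $\sqrt{A_N}$ and is covered by at most $1+A_N/\rho^2$ balls of radius $\rho$.

Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of such a process, with probability at least $1-2e^{-z^2}$, by a constant times the sum of the entropy integral and $z$ diameters. Taking $z^2=2\ln J$, we get $\max_{n\leq N}|T_n^-|\leq C\sqrt{A_N\ln J}$ a.s.\ for large $J$.

The variable $A_N$ is distributed as a sum of $N$ i.i.d.\ terms with mean $m_c=\sigma_v^2\E((-\xi_1-c)^+)^2$. The strong law and the second Borel--Cantelli lemma, applied to disjoint dyadic blocks of such terms, give $\sum_J\Pb(A_N>(m_c+1/c)N)<\infty$. Hence $\Lambda_c^-\leq C\sqrt{m_c+1/c}\to0$.

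It remains to prove that (\ref{neg}) is equivalent to (C1)--(C3), and that $\Pb(\Lambda_c^+<\infty)>0$ implies (C2).

{\bf Step 3.} Put $P_J(t)=\Pb(\xi_N^*\eta_N^*>tB_N)$. Split each of the two samples into $2^m$ equal blocks. Since $B_{N/2^m}\leq2^{-m/2}B_N$, we obtain
\[
P_J(2^{-m/2}t)\leq4^mP_{J-m}(t),\qquad 0\leq m\leq J .
\]
So convergence of $\sum_JP_J(t)$ does not depend on $t>0$. Under (C2), $\sum_JP_J(2^{-m/2})\leq C4^m$. Summing over $m$ with weights $2^{-5m/2}$ gives
\begin{equation}\label{five}
\sum_J\E\min\{1,(\xi_N^*\eta_N^*/B_N)^5\}<\infty .
\end{equation}
In particular, (C2) implies
\begin{equation}\label{max}
\xi_n^*\eta_n^*=o(B_n)\quad\mbox{a.s.}
\end{equation}
Let $\omega_J=N\Pb(Q(1/N)\eta_1>B_N)$. The independent events $\xi_n^*\geq Q(1/n)$ and $\eta_n^*\geq Q_v(1/n)$ each have probability at least $1/2$. Thus $1-e^{-\omega_J}\leq2P_J(1)$, and (C2) also implies
\begin{equation}\label{quant}
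Q(1/n)Q_v(1/n)=o(B_n),\qquad\sum_J\omega_J<\infty .
\end{equation}

In the other direction, let $I$ be a nonrandom set of positive integers with positive density. Suppose that $\sup_{n\in I}\xi_n^*\eta_n/B_n<\infty$ with positive probability. Then, for some $t$, with positive probability none of the independent events
\[
\max_{N/2<i\leq N}\xi_i^+\cdot\max_{n\in I\cap(N,2N]}\eta_n>tB_{2N},\qquad J\geq1,
\]
occurs. So their probabilities are summable. For some fixed $m\geq1$ and all large $J$, these probabilities are at least $P_{J-m}(2^{m+1}t)$. Hence (C2) holds. In particular, (C2) and (\ref{max}) are equivalent.

Now suppose that $\Pb(\Lambda_c^+<\infty)>0$, and condition on everything except the signs. The last term of $T_n^+$ is $(\xi_n^*-c)^+e_n$, and the other terms involve only $r_1,\dots,r_{n-1}$. Given these signs, $|T_n^+|\geq(\xi_n^*-c)^+|e_n|$ with probability at least $1/2$. By L\'evy's conditional Borel--Cantelli lemma, this happens infinitely often along any prescribed subsequence. Since $\eta_n=o(B_n)$ a.s., we get
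\[
\limsup_{n:\,V_n=v}\xi_n^*\eta_n/B_n\leq\Lambda_c^+\quad\mbox{a.s.}
\]
Fix a suitable path of the chain and take $I=\{n:V_n=v\}$. Then (C2) follows. This proves the necessity of (C2) and the last assertion of the theorem.

We record one more estimate. Let $H_n(\lambda)$ be the sum in (C3). If $\E(\xi_1^+)^p<\infty$ with $p>2$, then $R(t)=O(t^{1-2/p})$ by H\"older's inequality, and (C1) holds. Note that $\ln\E\cosh Y\leq\E Y^2e^{|Y|}$ and $\sum_{k\leq\sqrt n}Q^2(k/n)\leq nR(n^{-1/2})$. So, in this case, the first relation in (\ref{quant}) gives
\begin{equation}\label{easy}
H_n(\lambda)\leq n^{o(1)}R(n^{-1/2})\to0 .
\end{equation}
If $\xi_1$ is bounded above, then (\ref{neg}) is trivial, and we have just seen that (C1)--(C3) hold. From now on we assume that $Q(t)\to\infty$ as $t\to0$.

{\bf Step 4.} We show that (\ref{neg}) implies (C3). We may assume that $\xi_i^+=Q(U_i)$ and $\eta_i=Q_v(U_i')$, where the $U_i,U_i'$ are independent and uniform on $(0,1)$. Chernoff's bound gives $\Pb(U_{k:n}>40k/n)\leq e^{-5k}$, so
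\begin{equation}\label{unif}
\Pb(U_{k:n}\leq40k/n\mbox{ for all }k\leq n)\geq0.99 .
\end{equation}
The hitting times of $v$ have an exponential moment, uniformly in the initial state. So there is an integer $D$ such that, for all $m,k\geq1$,
\begin{equation}\label{chain}
\Pb\big(\#\{i\in(m,m+Dk]:V_i=v\}<k\big)\leq100^{-k}.
\end{equation}

Let $K=[\sqrt n]$ and $G_n=\sum_{k\leq K}Q(k/n)\,r_k\min\{\eta_k,Q_v(1/n)\}$. We claim that, for every $\delta>0$ and all large $n$,
\begin{equation}\label{tail}
\Pb(|G_n|>\delta B_n)\leq n^{-1/4}.
\end{equation}
Suppose that this fails for some $\delta$ and infinitely many $n$. Fix any $c$, and take such an $n$ with $Q(n^{-1/2})\geq2c$. Put $n_1=40Dn$, and consider the points $m=n_1+jDK$, $1\leq j\leq K$. They lie in $(n_1,2n_1]$.

Call $m$ good if, for every $k\leq K$, the interval $(m-Dk,m]$ contains at least $k$ visits to $v$. By (\ref{chain}), each point fails to be good with probability at most $1/99$. By Markov's inequality and (\ref{unif}), with probability at least $0.96$ there are at least $K/2$ good points and $U_{Dk:n_1}\leq k/n$ for all $k\leq K$. Fix $\xi$ and $V$ in this event.

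For a good $m$, the weight in $T_m^+$ of the $k$-th last visit to $v$ is at least
\[
Q(U_{Dk:m})-c\geq Q(k/n)-c\geq Q(k/n)/2 .
\]
Condition also on the $e_i$ with $i\leq m-DK$. By symmetry and (\ref{con}), the probability that $|T_m^+|>\delta B_n/2$ is then at least $\frac14\Pb(|G_n|>\delta B_n)\geq n^{-1/4}/4$. So the probability that this fails at all good points is at most $(1-n^{-1/4}/4)^{K/2}$, which tends to $0$.

Since $B_{2n_1}\leq9\sqrt DB_n$ for large $n$, we conclude that $\Pb(\Lambda_c^+\geq\delta/(18\sqrt D))\geq0.9$ for every $c$. This contradicts (\ref{neg}) and proves (\ref{tail}).

By Step 3, (\ref{quant}) holds, so the terms of $G_n$ are bounded by $\delta B_n$ for large $n$. Stop the partial sums of $G_n$ when their modulus first exceeds $2(m-1)\delta B_n$. The overshoot is at most $\delta B_n$, so L\'evy's inequality and induction on $m$ give
\[
\Pb(|G_n|>2m\delta B_n)\leq(2n^{-1/4})^m,\qquad m\geq1 .
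\]
If $2\lambda\delta<1/4$ and $n$ is large, then
\[
e^{H_n(\lambda)}=\E\exp\Big(\frac{\lambda\ln n}{B_n}G_n\Big)
\leq\sum_{m\geq0}n^{2\lambda\delta(m+1)}(2n^{-1/4})^m\leq2n^{2\lambda\delta}.
\]
As $\delta$ is arbitrarily small, (C3) follows.

{\bf Step 5.} Let $x_N=Q((4N)^{-1/2})$. Then $x_N=O(N^{1/4})$, and $x_N>c$ for large $N$. Put $\psi(x)=(\min\{x,x_N\}-c)^+$. For $0\leq n\leq N$, write $T_n^+=T_n'+T_n''$, where
\[
T_n'=\sum_{i\leq n}\psi(\xi_{i:n})e_i,\qquad T_n''=\sum_{i\leq n}(\xi_{i:n}-x_N)^+e_i .
\]
We show that (C2) and (C3) imply
\begin{equation}\label{top}
\max_{n\leq N}|T_n''|=o(B_N)\quad\mbox{a.s.}
\end{equation}

Let $\kappa$ be the largest $k$ with $U_{k:N}<k/(4N)$, or $0$ if there is none. Let $\kappa'=\#\{i\leq N:U_i'<1/(4N)\}$. Given $U_{1:N}$, the other $N-1$ points are independent and stochastically larger than uniform ones. Hence
\[
\Pb\big(U_{k:N}<k/(4N)\mid U_{1:N}\big)\leq\frac{(k/4)^{k-1}}{(k-1)!}\leq4(e/4)^k .
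\]
Likewise, given $U'_{1:N}$, the variable $\kappa'-1$ is dominated by a binomial variable with mean at most $1/4$. Therefore $\E((\kappa+\kappa')^5\mid U_{1:N},U_{1:N}')\leq C$. The conditional Markov inequality and (\ref{five}) give
\[
\sum_J\Pb\big((\kappa+\kappa')\xi_N^*\eta_N^*>\delta B_N\big)<\infty\quad\mbox{for every }\delta>0 .
\]

Delete from $T_n''$ the terms with $i>n-\kappa$, and replace each $\eta_i$ by $\min\{\eta_i,Q_v(1/(4N))\}$. This changes $T_n''$ by at most $(\kappa+\kappa')\xi_N^*\eta_N^*$, which is $o(B_N)$ a.s.

For $k>\kappa$, the $k$-th largest of $\xi_1^+,\dots,\xi_n^+$ is at most $Q(k/(4N))$. Its weight in $T_n''$ vanishes if also $k>\sqrt{4N}$. So, given $U$ and $V$, the moment generating function of the modified sum at the points $\pm\lambda\ln(4N)/B_{4N}$ is at most $\exp H_{4N}(\lambda)$. By (C3), the modulus of this sum exceeds $\delta B_{4N}$ with probability at most $N^{-\lambda\delta+o(1)}$. Take $\lambda=3/\delta$ and sum over $n\leq N$ and over $J$. This proves (\ref{top}).

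We also note that $\kappa\leq J$ a.s.\ for large $J$. If $\nu_N(x)=k>\kappa$ and $x\geq0$, then $k/(4N)\leq U_{k:N}<\overline F(x)$. Since $\overline F(x)>(4N)^{-1/2}$ for $0\leq x<x_N$, we have, a.s.\ for large $J$,
\begin{equation}\label{count}
\nu_N(x)\leq4N\overline F(x),\qquad0\leq x<x_N .
\end{equation}

{\bf Step 6.} Assume (C1)--(C3). We estimate $T_n'$ for fixed $\xi$ and $V$ such that (\ref{count}) holds for large $J$. Put $y_i=x_N\eta_i/B_N$. Call the $i$-th error large if $y_i>1$, medium if $J^{-2}<y_i\leq1$, and small otherwise. This splits $T_n'$ into three sums of independent symmetric terms.

Let $m_J=\lceil4\log_2J\rceil$. For large $J$ and $0\leq m\leq m_J$ we have $x_N\leq Q(2^m/N)$. Therefore
\begin{equation}\label{lev}
N\Pb(y_1>2^{-m/2})\leq2^m\omega_{J-m}.
\end{equation}
The case $m=0$ and (\ref{quant}) show that, a.s.\ for large $J$, none of the first $N$ errors is large.

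{\it Medium errors.} Put $\mu_l=N\E(y_1^l;\,J^{-2}<y_1\leq1)$. By (\ref{lev}),
\[
\mu_2\leq2\sum_{m=1}^{m_J}\omega_{J-m},\qquad\mu_4\leq4\sum_{m=1}^{m_J}2^{-m}\omega_{J-m}.
\]
A given $\omega_l$ occurs in the first bound for $O(\ln l)$ values of $J$, all greater than $l$. So
\begin{equation}\label{mu}
\sum_{J\geq2}(\mu_2/\ln J+\mu_4)<\infty .
\end{equation}
Let $S_k$ be the sum of the medium $e_i$ with $i\leq k$, and let $\widetilde\eta=\eta_1{\bf I}\{J^{-2}<y_1\leq1\}$. The medium part of $T_n'$ equals
\[
\widetilde T_n=\int_c^{x_N}\big(S_n-S_{n-\nu_n(x)}\big)\,dx .
\]
For a given $x$, split $[1,N]$ into blocks of length $h=\min\{N,\lceil4N\overline F(x)\rceil\}$. By (\ref{count}), each increment under the integral meets at most two blocks. Doob's inequality in each block gives
\begin{align*}
\E\max_{n\leq N}|S_n-S_{n-\nu_n(x)}|^4
&\leq C\frac Nh\big(h^2(\E\widetilde\eta^2)^2+h\E\widetilde\eta^4\big)\\
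&\leq C\big(N^2\overline F(x)(\E\widetilde\eta^2)^2+N\E\widetilde\eta^4\big).
\end{align*}
Since $\overline F(x)\leq Cx^{-2}$, we have $\int_c^{x_N}\overline F(x)^{1/4}dx\leq C\sqrt{x_N}$. By Minkowski's inequality and $\E\widetilde\eta^2\leq\sigma_v^2$,
\[
\frac{\E\max_{n\leq N}|\widetilde T_n|^4}{B_N^4}
\leq C\,\frac{N^2x_N^2(\E\widetilde\eta^2)^2+Nx_N^4\E\widetilde\eta^4}{B_N^4}
\leq C\Big(\frac{\mu_2}{\ln J}+\mu_4\Big).
\]
By (\ref{mu}), $\max_{n\leq N}|\widetilde T_n|=o(B_N)$ a.s.

{\it Small errors.} Now let $u_{ni}=\psi(\xi_{i:n})$ for $i\leq n$ and $u_{ni}=0$ for $i>n$. Take $0\leq n<n'\leq N$. For $i\leq n$ we have $0\leq u_{n'i}\leq u_{ni}$, so $(u_{ni}-u_{n'i})^2\leq u_{ni}^2-u_{n'i}^2$. Also $\sum_iu_{ni}^2\leq\sum_iu_{n'i}^2$, because the second sample contains the first. These two facts and (\ref{count}) give
\begin{equation}\label{met}
\sum_i(u_{n'i}-u_{ni})^2\leq2\sum_{n<i\leq n'}u_{n'i}^2\leq8NR_c\Big(\frac{n'-n}{N}\Big),
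\end{equation}
where
\[
R_c(t)=\int_c^\infty2x\min\{t,\overline F(x)\}\,dx\leq R(t).
\]

Let $s=\lceil\log_2J\rceil$. For $0\leq j\leq s$, let $n_j$ be the largest multiple of $\max\{1,Nt_j\}$ not exceeding $n$, and put $n_{-1}=0$. Then $n_s=n$ and $0\leq n_j-n_{j-1}\leq Nt_{j-1}$. As $n$ varies, there are at most $2^{2^j}+1$ pairs $(n_{j-1},n_j)$.

The increment of the small part over such a pair has terms bounded by $B_N/J^2$. By (\ref{met}), its variance is at most $8\sigma_v^2NR_c(t_{j-1})$. By Bernstein's inequality, its modulus exceeds
\[
4\sigma_v\sqrt{NR_c(t_{j-1})z_j}+z_jB_N/J^2,\qquad z_j=2^j+2\ln J,
\]
with probability at most $2e^{-z_j}$. These probabilities, summed over all pairs and all $j$, give $O(J^{-2})$. So, a.s.\ for large $J$, the small part is bounded for all $n\leq N$ by
\[
C\sqrt N\sum_{j=0}^s\big(2^{j/2}+\sqrt{\ln J}\big)\sqrt{R_c(t_{j-1})}+O(B_N/J).
\]
By (\ref{ent}), the terms with $2^{j/2}$ contribute $o(B_N)$. Collecting the three parts and (\ref{top}), we get
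\[
\Lambda_c^+\leq C\sum_{j\geq0}\sqrt{R_c(t_{j-1})}\quad\mbox{a.s.}
\]
Each term tends to $0$ as $c\to\infty$, and $R(t_j)=o(j2^{-j})$ by (\ref{ent}). Dominated convergence gives (\ref{neg}).

{\bf Step 7.} Finally, we derive (C1) from (\ref{neg}). By Steps 3 and 4, conditions (C2) and (C3) hold, and hence so does (\ref{top}). Given $\delta>0$, we can therefore choose $c$ such that
\[
\limsup_{J\to\infty}\Pb\Big(\max_{N/2<n\leq N}|T_n'|>\delta B_N\Big)\leq0.01 .
\]
Choose $c_0$ with $\Pb(\eta_1\geq c_0)>0$, and let $I=\{i:V_i=v,\ \eta_i\geq c_0\}$. By (\ref{con}), the same bound with $0.02$ holds for $c_0\sum_{i\in I}u_{ni}r_i$.

Symmetric signs can be coupled with i.i.d.\ standard normal variables so that the first $N$ partial sums differ by $O(\ln N)$ a.s.\ (Koml\'os, Major and Tusn\'ady, 1975). Do this along $I$, with normal variables $\zeta_i$, and put $\Gamma_n=\sum_{i\in I}u_{ni}\zeta_i$. The weights are monotone in $i\leq n$. So, by summation by parts, the replacement costs $O(x_N\ln N)=o(B_N)$. Thus, for large $J$,
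\begin{equation}\label{gau}
\Pb\Big(\max_{N/2<n\leq N}|\Gamma_n|>2\delta B_N/c_0\Big)\leq0.03 .
\end{equation}

For large $J$, the following two properties hold together with probability at least $0.9$.

(a) $\nu_{N/2}(x)\geq N\overline F(x)/160\geq N^{1/4}$ for $0\leq x<x_N$.

(b) Every integer interval in $[1,N]$ of length $h\geq N^{1/4}$ contains at least $c_1h$ points of $I$.

Property (a) follows from (\ref{unif}). Property (b) follows from (\ref{chain}), Chernoff's bound and a union bound over the intervals.

So there are values of $\xi$ and $I$ that satisfy (a) and (b) and for which the conditional probability in (\ref{gau}) is below $1/2$. Fix them. The mean of a norm of a centered Gaussian vector is at most a universal constant times its median (Ledoux and Talagrand, 1991, Section 3.1). Hence
\begin{equation}\label{up}
\E\max_{N/2<n\leq N}|\Gamma_n|\leq C\delta B_N .
\end{equation}

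Put $\Phi(t)=\int_0^t\psi^2(Q(u))\,du$. If $N/2<n<n'\leq N$ and $n'-n\geq Nt\geq N^{1/4}$, then (a) and (b) give
\begin{align}
\E(\Gamma_{n'}-\Gamma_n)^2&\geq\sum_{i\in I,\ n<i\leq n'}u_{n'i}^2\notag\\
&\geq c_1\int_c^{x_N}2(x-c)\min\{n'-n,\nu_{n'}(x)\}\,dx\geq c_2N\Phi(t).\label{low}
\end{align}

Now let $s$ be the largest integer with $t_{s+1}\geq N^{-1/2}$, so that $s\asymp\LL N$. For $3\leq j\leq s$ put $k_j=t_{j-1}/(4t_j)$ and $\alpha_j=(\Phi(t_j)-\Phi(t_{j+1}))^{1/2}$. To each word ${\bf i}=(i_3,\dots,i_s)$ with $1\leq i_j\leq k_j$ assign
\[
n({\bf i})=\frac N2+N\sum_{j=3}^si_jt_j,\qquad
\Theta({\bf i})=\frac{\sqrt{c_2N}}{2}\sum_{j=3}^s\alpha_j\zeta'_{i_3\dots i_j},
\]
where the $\zeta'$ are independent and standard normal. The $n({\bf i})$ are integers in $(N/2,N]$.

If two words first differ at position $j$, then $|n({\bf i})-n({\bf i}')|\geq Nt_j/2$. By concavity of $\Phi$ and (\ref{low}),
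\[
\E(\Theta({\bf i})-\Theta({\bf i}'))^2\leq\frac{c_2N}{2}\Phi(t_j)\leq c_2N\Phi(t_j/2)
\leq\E(\Gamma_{n({\bf i})}-\Gamma_{n({\bf i}')})^2 .
\]
By the Sudakov--Fernique inequality (Vershynin, 2018, Theorem 7.2.11), the centered Gaussian process with the larger increments has the larger expected maximum. Choose $i_3,i_4,\dots$ in turn, each time maximizing the next $\zeta'$. Since $\ln k_j\geq2^{j-2}\ln2$, we get
\[
\E\max_{\bf i}\Gamma_{n({\bf i})}\geq\E\max_{\bf i}\Theta({\bf i})\geq c_3\sqrt N\sum_{j=3}^s2^{j/2}\alpha_j .
\]
With (\ref{up}), this gives $\sum_{j=3}^s2^{j/2}\alpha_j\leq C\delta\sqrt s$.

Let $\rho_j=(R(t_j)-R(t_{j+1}))^{1/2}$. For $u\geq t_{s+1}$ we have $Q(u)\leq x_N$, so $\rho_j\leq\alpha_j+c\sqrt{t_j}$ for $3\leq j\leq s$. The series $\sum2^{j/2}\sqrt{t_j}$ converges, $s$ takes all large values as $J$ grows, and $\delta$ is arbitrary. Therefore $\sum_{j\leq s}2^{j/2}\rho_j=o(\sqrt s)$, and in particular $\rho_j=o(2^{-j/2}\sqrt j)$. Since $\sqrt{R(t_j)}\leq\sum_{l\geq j}\rho_l$,
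\[
\sum_{j=0}^s2^{j/2}\sqrt{R(t_j)}\leq4\sum_{l\leq s}2^{l/2}\rho_l+4\cdot2^{s/2}\sum_{l>s}\rho_l=o(\sqrt s).
\]
This is (\ref{ent}), and Theorem 1 is proved.

\section{Proof of Theorem 2}

We use the equivalence of (C2) and (\ref{max}), for each $v$.

(i) By the end of Step 3, (C1) holds and (C2) implies (C3). Under the two moment conditions, $\xi_n^*=o(n^{1/p})$ and $\eta_n^*=o(n^{1/q})$ a.s., which gives (\ref{max}).

(ii) If $1/p+1/q<1/2$, apply (i) with slightly smaller exponents. Suppose that $1/p+1/q\geq1/2$. The sum over $v$ of $\Pb(\eta_N^*>N^{1/q})$ is bounded away from zero for large $N$, and
\[
\Pb\big(\xi_N^*>N^{1/p}\sqrt{2\LL N}\big)\asymp(\ln J)^{-p/2}.
\]
So (C2) fails for some $v$.

If $F$ is normal, then $\xi_n^*\asymp\sqrt{\ln n}$ a.s., and (\ref{max}) becomes $\eta_n^*=o(\sqrt{n\,\LL n/\ln n})$ a.s. By the Borel--Cantelli lemmas, this is equivalent to the stated moment condition.

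(iii) For subgaussian noise, $\ln\E\cosh(t\eta_1)\leq Ct^2$. Hence
\begin{equation}\label{sub}
H_n(\lambda)\leq C\lambda^2(\ln n)^2R(n^{-1/2})/\LL n .
\end{equation}
Condition (\ref{ent}) gives $R(n^{-1/2})=o(\LL n/\ln n)$, so (C1) implies (C3). For bounded noise, (\ref{max}) follows from $\xi_n^*=o(\sqrt n)$ a.s.

Let $\E(\xi_1^+)^2\Lg\xi_1<\infty$. Then $\xi_n^*=o(\sqrt{n/\ln n})$ and $\eta_n^*=O(\sqrt{\ln n})$ a.s., so (C2) holds. Separating the cases $Q(t)\leq t^{-1/4}$ and $Q(t)>t^{-1/4}$, we find
\[
\sum_j2^jR(t_j)\leq C\int_0^{1/2}Q^2(t)\ln(1/t)\,dt<\infty .
\]
Partial sums of a square summable sequence are $o(\sqrt s)$, so (\ref{ent}) holds.

For the tail with parameter $\gamma$, this moment is finite when $\gamma>1$. When $\gamma\leq1$, we have $R(t)\asymp(\ln\frac1t)^{-1}(\ln\ln\frac1t)^{-\gamma}$. The integral in (C1) then has order $(\LL n)^{1-\gamma/2}$, and (C1) fails.

(iv) Take $M=1$. With bounded noise and $\gamma=1$, only (C1) fails, since (\ref{sub}) gives (C3). With the tails in (ii) and $p=q=4$, only (C2) fails, since $Q(1/n)Q_1(1/n)=O(\sqrt n)$ and (\ref{easy}) applies.

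To violate (C3) alone, put, for $j\geq3$,
\[
K_j=2^j,\qquad J_j=2^{2^j},\qquad N_j=2^{J_j},\qquad z_j=B_{N_j}/(K_jJ_j).
\]
Let $\xi_1=z_j$ with probability $2K_j/N_j$. Let the noise take each of the values $\pm J_j$ with probability $N_j^{-1/K_j}$. Both variables are zero otherwise. The noise has finite variance, and $\E\xi_1^2\Lg\xi_1\leq C\sum_j(\ln J_j)/(K_jJ_j)<\infty$. So (C1) holds, as shown in (iii).

Almost surely, for large $j$, the value $z_j$ does not appear before time $N_j/(j^2K_j)$, and $\pm J_j$ do not appear before time $N_j^{1/K_j}/j^2$. Let $\xi_n^*=z_j$ and $\eta_n^*=J_l$; both $j$ and $l$ tend to infinity with $n$. If $l\leq j$, then
\[
z_jJ_l\leq B_{N_j}/K_j\leq CjK_j^{-1/2}B_n=o(B_n).
\]
If $l>j$, then $z_jJ_l\leq N_{l-1}J_l=o(N_l^{1/(2K_l)}/l)=o(B_n)$. So (\ref{max}) and (C2) hold.

For $n=N_j$ and $\lambda=2$, each of the first $K_j$ terms in (C3) is at least
\[
\ln\big(2n^{-1/K_j}\cosh(2K_j^{-1}\ln n)\big)\geq K_j^{-1}\ln n .
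\]
Thus $H_n(2)\geq\ln n$, and (C3) fails. Theorem 2 is proved.

\section{Proof of Theorem 3}

The upper bound follows from (\ref{var}). For the example we may increase $\delta_n$, so assume that $\delta_n\geq n^{-1/4}$. Choose integers $N_j$, $j\geq1$, such that $N_{j+1}\geq8N_j$ and $\delta_n\leq8^{-j}$ for $n\geq N_j$. Let $\xi_1$ equal $z_j=2^{-j}\sqrt{N_j}$ with probability $1/N_j$, and $0$ otherwise. Let the noise be symmetric, with $|\varepsilon_1|$ distributed as $\xi_1$. Both second moments equal $\sum_j4^{-j}$, so 1)--3) hold.

Consider the event that $\xi_i=z_j$ for some $i\in(N_j,2N_j]$ and $|\varepsilon_n|=z_j$ for some $n\in(2N_j,3N_j]$. These events are independent and have probabilities at least $1/4$, so infinitely many occur a.s. At the corresponding times $n$,
\[
\xi_{n:n}|\varepsilon_n|\geq4^{-j}N_j\geq2^jn\delta_n/3 .
\]
By the sign argument of Step 3, $|\sum_{i\leq n}\xi_{i:n}\varepsilon_i|\geq\xi_{n:n}|\varepsilon_n|$ at infinitely many of these times. Centering the regressors changes this sum by $O(B_n)=o(n\delta_n)$. Finally, (\ref{rep}) and (\ref{var}) give, a.s.\ for large $n$,
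\[
\|\widehat Z_n\|\geq\frac{c_4}{\sqrt n}\Big|\sum_{i=1}^nX_i^0\varepsilon_i\Big|-O(\sqrt{\LL n}).
\]
Theorem 3 follows.

\section*{References}
\footnotesize

{\sc Bischoff, W.}, 1998. A functional central limit theorem for regression models. Ann. Statist. 26, 1398--1410.

{\sc Chebunin, M., Kovalevskii, A.}, 2021. Asymptotics of sums of regression residuals under multiple ordering of regressors. arXiv:2012.15526.

{\sc Cuzick, J.}, 1995. A strong law for weighted sums of i.i.d. random variables. J. Theoret. Probab. 8, 625--641.

{\sc Deheuvels, P., Lifshits, M. A.}, 1994. Necessary and sufficient conditions for the Strassen law of the iterated logarithm in nonuniform topologies. Ann. Probab. 22, 1838--1856.

{\sc Dudley, R. M.}, 1967. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal. 1, 290--330.

{\sc Erd\H{o}s, P., R\'enyi, A.}, 1970. On a new law of large numbers. J. Analyse Math. 23, 103--111.

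{\sc Fernique, X.}, 1975. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. Lecture Notes in Math. 480, 1--96.

{\sc Gaposhkin, V. F.}, 1965. The law of the iterated logarithm for Ces\`aro's and Abel's methods of summation. Theory Probab. Appl. 10, 411--420.

{\sc Goldie, C. M.}, 1977. Convergence theorems for empirical Lorenz curves and their inverses. Adv. Appl. Probab. 9, 765--791.

{\sc Koml\'os, J., Major, P., Tusn\'ady, G.}, 1975. An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete 32, 111--131.

{\sc Kovalevskii, A.}, 2019. Asymptotics of an empirical bridge of regression on induced order statistics. arXiv:1901.03920.

{\sc Kovalevskii, A., Shatalin, E.}, 2014. A limit process for a sequence of partial sums of residuals of a simple regression against order statistics with Markov-modulated noise. arXiv:1403.4332.

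{\sc Kovalevskii, A., Shatalin, E.}, 2016. A limit process for a sequence of partial sums of residuals of a simple regression on order statistics. Probab. Math. Statist. 36, 113--120.

{\sc Lai, T. L., Wei, C. Z.}, 1982. A law of the iterated logarithm for double arrays of independent random variables with applications to regression and time series models. Ann. Probab. 10, 320--335.

{\sc Ledoux, M., Talagrand, M.}, 1991. Probability in Banach Spaces. Berlin: Springer.

{\sc Li, D., Tomkins, R. J.}, 1996. Laws of the iterated logarithm for weighted sums of independent random variables. Statist. Probab. Lett. 27, 247--254.

{\sc MacNeill, I. B.}, 1978. Limit processes for sequences of partial sums of regression residuals. Ann. Probab. 6, 695--698.

{\sc Stadtm\"uller, U.}, 1984. A note on the law of iterated logarithm for weighted sums of random variables. Ann. Probab. 12, 35--44.

{\sc Strassen, V.}, 1964. An invariance principle for the law of the iterated logarithm. Z. Wahrsch. Verw. Gebiete 3, 211--226.

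{\sc Stute, W.}, 1997. Nonparametric model checks for regression. Ann. Statist. 25, 613--641.

{\sc Vershynin, R.}, 2018. High-Dimensional Probability. Cambridge: Cambridge University Press.

\end{document}
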